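# Exactly on Course: Perfect Conditioning of Convolutional Layers in Every Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** A dense layer can be made perfectly conditioned by appending rows or by passing to its polar factor. For convolutions on images both methods break down: the Fejér–Riesz theorem fails in several variables, and the polar factor generally has an infinite kernel. This paper restores both. We prove that every $d$-dimensional convolutional layer with $m$ input channels becomes perfectly conditioned after adding $2^{d-1}m+1$ output channels of the same kernel size. The operator norm grows by a factor independent of the kernel size, and fewer than $2^{d-1}m$ channels do not suffice in general. We then show that, under mild conditions on the channel numbers, exactly isometric finite kernels approximate the polar factor at the optimal exponential rate, with no added channels. As a consequence of the first result, every convolutional network can be rewritten with perfectly conditioned layers without changing its output.

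## 1 Introduction

A network layer with condition number one treats all input perturbations alike, which makes such layers attractive for robust learning [2]. To promote them during training, Nenov, Haider and Balazs [1] proposed the regularizer
$$r(S)=\tfrac12\|S\|^2-\tfrac1{2\nu}\|S\|_F^2,\qquad S\in\mathbb R^{n\times m},\quad \nu=\min\{n,m\}.$$
Their experiments show a trade-off between accuracy and conditioning. They ask if and when the best performance at all noise levels can be combined with optimal stability. They also point out that training rarely drives $r$ to zero, so it matters what a small value of $r$ implies.

For dense layers, two tools address these questions. One can append rows $D$ with $D^TD=\|S\|^2I-S^TS$, or one can replace $S$ by its polar factor. Convolutional layers are harder, because the kernel must stay finite and preferably small. Regularizers for them give approximate isometries [3]. Exact constructions use special families of kernels [4] or kernels as large as the image [5].

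Appending channels to a convolution is a sum-of-squares problem, familiar from tight wavelet frames [6]. In one variable the Fejér–Riesz theorem solves it. In several variables, a positive trigonometric polynomial need not be a sum of squares of the same degree [7]. Strictly positive polynomials are sums of squares of higher degree [8, 9, 10], but those results do not bound the number of squares in terms of the dimension alone. For approximation by exactly unitary polynomials, the closest work we know is that of Oswald and Shingel [13]. In one variable, they approximate $SU(n)$-valued functions of smoothness $\alpha>1$ by such polynomials of degree $L$ with error $O(L^{-\alpha+\varepsilon})$.

We prove a multivariate Fejér–Riesz theorem that preserves the degree, uses the optimal number of squares up to one, and holds on a neighborhood of the identity whose size does not depend on the degree. Section 2 states this result and applies it to channel completion. Section 3 derives optimal approximation rates in every dimension and an error bound for $r$. Section 4 returns to the question of [1]. The longer proofs are in Appendix C.

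## 2 Channel Completion

Let $\mathcal P_K^{n\times m}$ be the space of polynomials $H(z)=\sum_jH_jz^j$ with real $n\times m$ coefficients and exponents $j\in\{0,\dots,K\}^d$. Such an $H$ describes a $d$-dimensional convolutional layer with $m$ inputs, $n$ outputs and kernel size $K+1$ along each axis. We write $\mathcal T_K^{n\times m}$ when exponents in $\{-K,\dots,K\}^d$ are allowed. The elements of $\mathcal T_K^{m\times m}$ that are Hermitian on the torus $\mathbb T^d$ form the space $\mathcal H_K$.

The operator norm of the layer is $\|H\|=\max_{z\in\mathbb T^d}\|H(z)\|$. Let $\sigma_{\min}(H)^2$ be the least eigenvalue of $H^*H$ over $\mathbb T^d$, and put $\|H\|_F^2=\sum_j\|H_j\|_F^2$. For $n\ge m$, the condition number and the regularizer of [1] become
$$\kappa(H)=\frac{\|H\|}{\sigma_{\min}(H)},\qquad r(H)=\frac12\|H\|^2-\frac1{2m}\|H\|_F^2 .$$
A nonzero layer is *perfectly conditioned* if $H^*H=\|H\|^2I$ on $\mathbb T^d$. This is equivalent to $\kappa(H)=1$ and to $r(H)=0$. The layer is *Parseval* if $H^*H=I$. For $n<m$ these notions refer to $H^T$.

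**Theorem 2.1.** *Every $Y\in\mathcal H_K$ with $\|Y\|\le\gamma$ admits a factorization*
$$I+Y=D^*D,\qquad D\in\mathcal P_K^{p\times m},$$
*in each of the following cases:*

*(a) $p=2^{d-1}m+1$ and $\gamma=c(d,m)$;*

*(b) $p=(2^{d-1}+1)m$ and $\gamma=c(d)$;*

*(c) $p=2^{d-1}m$ and $\gamma=c(d)\log^{-2d}(K+2)$.*

*The constants are positive and depend only on the indicated arguments.*

Part (c) follows by linearizing at filters placed in the corners of the kernel. It is a trigonometric relative of the theorem of Fröberg, Ottaviani and Shapiro [11] that a generic complex form of even degree in $d+1$ variables is a sum of $2^d$ squares.

The logarithm comes from cutting Fourier series sharply along the coordinate hyperplanes. Smooth cuts avoid it, as in the extension theory of Toeplitz matrices [12], but they require overlap, and the corner filters leave no room for that. The main step in (a) shows that a single additional filter supplies all the overlap needed.

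**Theorem 2.2.** *Let $(p,\gamma)$ be as in any case of Theorem 2.1. For every nonzero $H\in\mathcal P_K^{n\times m}$ there is $D\in\mathcal P_K^{p\times m}$ such that $G=\binom HD$ is perfectly conditioned and*
$$\|G\|^2=\|H\|^2+\gamma^{-1}\big(\|H\|^2-\sigma_{\min}(H)^2\big).$$
*Conversely, if $p<2^{d-1}m\le n$ and $K$ is large enough, then almost no $H\in\mathcal P_K^{n\times m}$ has a perfectly conditioned completion with $D\in\mathcal P_K^{p\times m}$, whatever its norm.*

*Proof.* Put $s=\gamma^{-1}(\|H\|^2-\sigma_{\min}(H)^2)$. If $s=0$, take $D=0$. Otherwise $Y=(\|H\|^2I-H^*H)/s$ has norm at most $\gamma$. Theorem 2.1 gives $D$ with $D^*D=s(I+Y)$, so $G^*G=(\|H\|^2+s)I$.

For the converse, note that $\dim\mathcal H_K\ge\frac12m^2(2K+1)^d$. The set of all $\lambda I-D^*D$ is the polynomial image of a space of dimension $pm(K+1)^d+1$, so it is a null set for large $K$. By Lemma C.2, the polynomial map $H\mapsto H^*H$ is a submersion at one point, and hence almost everywhere. The preimage of a null set is therefore null. ∎

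For images, $2m+1$ added channels thus suffice with a norm bound uniform in the kernel size, while $2m-1$ do not suffice at all. If the kernel may grow, the smallness assumption in Theorem 2.1 can be dropped.

**Corollary 2.3.** *Let $Q\in\mathcal H_K$ satisfy $\varepsilon I\le Q\le I$ with $\varepsilon>0$. Then $Q=D^*D$ for some $D\in\mathcal P_L^{p\times m}$ with $p=(2^{d-1}+2)m$ and $L\le C(d)K/\sqrt\varepsilon$.*

The dependence on $\varepsilon$ matches the general rate in [10], and the number of squares now depends on neither $K$ nor $\varepsilon$. Taking $Q=I-H^*H/((1+\varepsilon)\|H\|^2)$ completes any layer with a norm increase of only $\sqrt{1+\varepsilon}$.

## 3 Parseval Approximation

We now keep the channels fixed and let the kernel grow. Throughout this section $n\ge2^{d-1}+3$, and $\mathcal V$ is one of the manifolds
$$\{X\in\mathbb C^{n\times m}:X^*X=I\}\ \text{ with }2(n-m)\ge d,\qquad\text{or}\qquad SU(n)\ \text{ with }m=n,\ d\le2 .$$
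A map $U$ on $\mathbb T^d$ is called *real* if $U(\bar z)=\overline{U(z)}$, that is, if its Fourier coefficients are real. We write $z=e^{i\theta}$ and set
$$\operatorname{dist}_L(U)=\min\{\|U-G\|:G\in\mathcal T_L^{n\times m},\ G^*G=I\}.$$
The next theorem shows that exact isometry does not affect the classical rates of Jackson and Bernstein.

**Theorem 3.1.** *Let $U:\mathbb T^d\to\mathcal V$ be real.*

*(a) If $U$ is of Hölder class $C^\alpha$ with $\alpha>0$, then $\operatorname{dist}_L(U)=O(L^{-\alpha})$.*

*(b) Let $\Lambda\ge1$. If $U$ extends holomorphically to $\|\operatorname{Im}\theta\|_\infty<1/\Lambda$ with norm at most $B$, then $\operatorname{dist}_L(U)\le Ce^{-cL/\Lambda}$. The constants depend only on $d$, $n$ and $B$.*

As in [13], the proof factors $U$ into pieces that act on two channels each. We then borrow the idle channels to complete each piece by Theorem 2.1, and return them almost unchanged.

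Applied to a trained layer, Theorem 3.1 shows what the condition number and the regularizer certify.

**Theorem 3.2.** *Let $2(n-m)\ge d$ and $K\ge1$, and let $H\in\mathcal P_K^{n\times m}$ have norm one. There is $C=C(d,n)$ with the following properties.*

*(a) If $\kappa=\kappa(H)<\infty$ and $0<\eta<1$, there is a Parseval layer $G\in\mathcal T_L^{n\times m}$ with*
$$L\le CK\kappa\log(2/\eta),\qquad \|G-H(H^*H)^{-1/2}\|\le\eta .$$

*(b) If $r(H)>0$, there is a Parseval layer $G\in\mathcal T_L^{n\times m}$ with*
$$L\le CK\log(1/r(H)),\qquad \|G-H\|_F^2\le C\,r(H).$$

In (a) we obtain $\|G-H\|\le1-1/\kappa+\eta$, and no isometry is closer to $H$ than $1-1/\kappa$. The bound on $L$ has the optimal order for $\kappa\ge2$ (Example A.1). Part (b) applies even when $\kappa(H)=\infty$.

**Remark 3.3.** For images, Theorem 3.2 covers, after transposition if necessary, every non-square layer with at least five channels on its larger side. For square layers there is exactly one obstruction to (a), namely the determinant (Example A.2).

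## 4 Consequences for Networks

Consider a network of nonzero stride-one convolutional layers, with biases and an arbitrary entrywise activation. Let $w$ be its largest number of channels.

**Theorem 4.1.** *There is a network with the same depth and kernel sizes, and with at most $(2^d+3)w$ channels, that computes the same function and has only perfectly conditioned layers. The norm of each layer grows by a factor of at most $C(d)$. If the depth is odd, the last layer has additional outputs, which are discarded.*

*Proof.* Group the layers into consecutive pairs $(H,H')$. Apply Theorem 2.2 in case (b) to $H$ and to $H'^T$. This gives completions $D$ and $D'^T$, which we pad with zeros to $(2^{d-1}+1)w$ rows. Replace the pair by
$$\begin{pmatrix}H\\ D/\sqrt2\\ D/\sqrt2\end{pmatrix},\qquad \begin{pmatrix}H'& D'/\sqrt2& -D'/\sqrt2\end{pmatrix},$$
with zero bias on the new channels. Both layers are perfectly conditioned. The two groups of new channels carry identical signals, so their contributions cancel. An unpaired last layer is completed directly. ∎

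This answers the question of [1] at the level of what networks can represent. Whatever performance a network attains, at all noise levels at once, is also attained with $r=0$ in every layer after widening by a constant factor. The theorem also shows that condition numbers of weight operators cannot by themselves certify robustness, since it applies equally to fragile networks.

## 5 Conclusion

Perfect conditioning of convolutional layers can be reached exactly in every dimension. With the kernel size fixed, the cost is $2^{d-1}$ added channels per input channel. With the channels fixed, it is a kernel enlarged by a factor of order $\kappa\log(1/\eta)$.

These are existence results, and the constants have not been optimized. We do not know whether the logarithm in Theorem 2.1(c) is needed for $d\ge2$, or whether the constants in Section 3 can be made independent of $n$.

## References

[1] R. Nenov, D. Haider, P. Balazs, "(Almost) smooth sailing: Towards numerical stability of neural networks through differentiable regularization of the condition number," arXiv:2410.00169, 2024.

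[2] M. Cisse, P. Bojanowski, E. Grave, Y. Dauphin, N. Usunier, "Parseval networks: Improving robustness to adversarial examples," *ICML*, 2017.

[3] D. Haider, V. Lostanlen, M. Ehler, N. Holighaus, P. Balazs, "Aliasing in convnets: A frame-theoretic perspective," arXiv:2507.06152, 2025.

[4] Q. Li, S. Haque, C. Anil, J. Lucas, R. Grosse, J.-H. Jacobsen, "Preventing gradient attenuation in Lipschitz constrained convolutional networks," *NeurIPS*, 2019.

[5] A. Trockman, J. Z. Kolter, "Orthogonalizing convolutional layers with the Cayley transform," *ICLR*, 2021.

[6] M.-J. Lai, J. Stöckler, "Construction of multivariate compactly supported tight wavelet frames," *Appl. Comput. Harmon. Anal.* 21, 2006.

[7] W. Rudin, "The extension problem for positive-definite functions," *Illinois J. Math.* 7, 1963.

[8] M. A. Dritschel, "On factorization of trigonometric polynomials," *Integral Equations Operator Theory* 49, 2004.

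[9] J. S. Geronimo, M.-J. Lai, "Factorization of multivariate positive Laurent polynomials," *J. Approx. Theory* 139, 2006.

[10] F. Bach, A. Rudi, "Exponential convergence of sum-of-squares hierarchies for trigonometric polynomials," *SIAM J. Optim.* 33, 2023.

[11] R. Fröberg, G. Ottaviani, B. Shapiro, "On the Waring problem for polynomial rings," *Proc. Natl. Acad. Sci. USA* 109, 2012.

[12] M. Carlsson, K.-M. Perfekt, "Nehari's theorem for convex domain Hankel and Toeplitz operators in several variables," *Int. Math. Res. Not.*, 2021.

[13] P. Oswald, T. Shingel, "Close-to-optimal bounds for SU(N) loop approximation," *J. Approx. Theory* 162, 2010.

[14] D. W. Berry, A. M. Childs, R. Cleve, R. Kothari, R. D. Somma, "Simulating Hamiltonian dynamics with a truncated Taylor series," *Phys. Rev. Lett.* 114, 2015.

[15] S. Ferry, S. Weinberger, "Quantitative algebraic topology and Lipschitz homotopy," *Proc. Natl. Acad. Sci. USA* 110, 2013.

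[16] R. A. DeVore, G. G. Lorentz, *Constructive Approximation*, Springer, 1993.

[17] A. Hatcher, *Algebraic Topology*, Cambridge University Press, 2002.

# Appendix

## A On the Limits of Parseval Approximation

**Example A.1.** Let $\kappa\ge2$, $a=(\kappa-1)/(\kappa+1)$ and $H=\frac{1-az_1^K}{1+a}\binom{I_m}0$. Then $\kappa(H)=\kappa$, and the polar factor is
$$U=u(z_1^K)\binom{I_m}0,\qquad u(w)=\Big(\frac{1-aw}{1-a/w}\Big)^{1/2}.$$
The function $u$ has branch points at $a$ and $1/a$, so its coefficients satisfy $\limsup|u_j|^{1/|j|}=a$. Every $G\in\mathcal T_L^{n\times m}$, Parseval or not, has $\|G-U\|\ge|u_j|$ whenever $|j|K>L$. Hence
$$\limsup_{L\to\infty}\operatorname{dist}_L(U)^{1/L}\ge a^{1/K}\ge e^{-3/(K\kappa)} .$$

**Example A.2.** Let $m=n\ge 2^{d-1}+3$ and $d\le2$, and let $U$ be the polar factor of a layer $H$ with $\kappa(H)<\infty$. The conclusion of Theorem 3.2(a) holds for all $\eta$ if and only if $\det U=\pm z^j$ for some $j\in\mathbb Z^d$.

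Indeed, the determinant of a square Parseval layer is a unit in the ring of Laurent polynomials, so it has the form $\pm z^j$. These functions form a closed set, which gives necessity. For sufficiency, $j_k$ is the winding number of $\det H$ in $z_k$, so $0\le j_k\le nK$. Divide the first row of $U$ by $\det U$, run the proof of Theorem 3.2(a) with $\mathcal V=SU(n)$, and multiply back.

## B Essentials from Approximation Theory and Topology

We collect the standard facts used below. For (B1)–(B4) see [16]; the multivariate versions follow one variable at a time.

**(B1) Multipliers.** For $\chi\in C_c^\infty(\mathbb R^d)$, the map $\sum Z_jz^j\mapsto\sum\chi(j/K)Z_jz^j$ is bounded in the supremum norm, uniformly in $K$ and in the matrix size. This follows from Poisson summation. Sharp restriction of the exponents to a box inside $\{-K,\dots,K\}^d$ has norm at most $C(d)\log^d(K+2)$.

**(B2) Bernstein's inequality.** If $P\in\mathcal T_K^{n\times m}$ and $\|P\|\le1$, then $\|\partial P/\partial\theta_k\|\le K$. Consequently $\|P(\theta+iy)-P(\theta)\|\le e^{K\|y\|_1}-1$ for real $\theta$ and $y$.

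**(B3) Jackson kernels.** There are even trigonometric polynomials $J_\ell\ge0$ of degree at most $2\ell$ and mass one with $\int_{-\pi}^{\pi}\theta^2J_\ell(\theta)\,d\theta\le C/\ell^2$. Convolution with $J_\ell$ in every variable moves a $\Lambda$-Lipschitz function by at most $C(d)\Lambda/\ell$.

**(B4) Unconstrained rates.** A $C^\alpha$ function is within $O(L^{-\alpha})$ of a trigonometric polynomial of degree $L$. For a function that is holomorphic and bounded by $B$ on $\|\operatorname{Im}\theta\|_\infty<1/\Lambda$, with $\Lambda\ge1$, the error is at most $CBe^{-cL/\Lambda}$. The constants do not depend on $\Lambda$: combine Favard's bound $\frac\pi2L^{-k}\|f^{(k)}\|$ with Cauchy's estimate at $k\approx L/(e\Lambda)$. De la Vallée Poussin means attain these rates and preserve real coefficients.

**(B5) The manifold $\mathcal V$.** The complex Stiefel manifold is $2(n-m)$-connected and $SU(n)$ is $2$-connected [17]. Thus $\mathcal V$ is $d$-connected. Its real matrices form a compact connected manifold, and $SU(n)$ acts transitively on $\mathcal V$. The nearest-point projection $\pi$ onto $\mathcal V$ is real analytic near $\mathcal V$ and commutes with complex conjugation.

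## C Proofs

### Proof of Theorem 2.1

Write $\mathcal L_DE=D^*E+E^*D$ for the derivative of $D\mapsto D^*D$.

**Lemma C.1.** *Let $D\in\mathcal P_K^{p\times m}$, and let $R:\mathcal H_K\to\mathcal P_K^{p\times m}$ be linear with $\|RZ\|\le M\|Z\|$ and $\|\mathcal L_DRZ-Z\|\le\frac12\|Z\|$. Then every $Q\in\mathcal H_K$ with $\|Q-D^*D\|\le1/(16M^2)$ equals $(D+RZ)^*(D+RZ)$ for some $Z$.*

*Proof.* Put $\rho=1/(4M^2)$. On the ball $\|Z\|\le\rho$, the continuous map
$$Z\mapsto(Q-D^*D)+(Z-\mathcal L_DRZ)-(RZ)^*(RZ)$$
takes values of norm at most $\rho/4+\rho/2+\rho/4$. By Brouwer's theorem it has a fixed point, which is the required $Z$. ∎

Let $D_0$ be the column of the $2^{d-1}$ blocks $2^{-(d-1)/2}z^{Kv}I_m$, where $v\in\{0\}\times\{0,1\}^{d-1}$. Then $D_0^*D_0=I$. Call $W\in\mathcal T_K^{m\times m}$ *one-sided* if its exponents lie in one closed orthant.

**Lemma C.2.** *For each closed orthant there is a linear map $W\mapsto E\in\mathcal P_K^{2^{d-1}m\times m}$, defined for $W$ with exponents in that orthant, such that*
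$$\mathcal L_{D_0}E=W+W^*,\qquad \|E\|\le2^{d/2}\|W\|.$$
*Moreover, $\mathcal L_{D_0}$ has a linear right inverse $R_0$ on $\mathcal H_K$ with*
$$\|R_0Z\|\le C(d)\min\Big\{\log^d(K+2)\,\|Z\|,\ \sum_j\|Z_j\|\Big\}.$$

*Proof.* Replacing $W$ by $W^*$ if necessary, assume that the first coordinate is nonnegative on the orthant. Put $v_k=0$ for its nonnegative coordinates and $v_k=1$ for the others. Let $E$ have the block $2^{(d-1)/2}z^{Kv}W$ in position $v$ and zeros elsewhere. This proves the first claim.

To define $R_0$, split $Z/2$ sharply into $2^d$ one-sided parts and apply the first claim to each. The two bounds follow from (B1) and from the triangle inequality. ∎

Lemmas C.1 and C.2 prove (c). After padding with zero rows, they also prove (a) and (b) for $K$ below any fixed bound.

For large $K$ we construct an additional filter. Its taps form a finite set $P\subset[0,1]^d$. Each $a\in P$ has a *color* $\operatorname{col}(a)\in\{1,\dots,m\}$ and a *level* $\operatorname{lev}(a)\in\{1,\dots,d\}$. We say that $a$ *serves* $\xi\in[-1,1]^d$ if, in every coordinate $k$, one of the following holds:

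- (S1) $(\xi_k,a_k)=(1,0)$ or $(\xi_k,a_k)=(-1,1)$;
- (S2) $0<\xi_k+a_k<1$, and $\xi_k+a_k\ne b_k$ for all $b\in P\setminus\{a\}$ with $\operatorname{lev}(b)\le\operatorname{lev}(a)$.

Let $\Gamma$ be the set of $\xi\in[-1,1]^d$ with at least one zero coordinate.

**Lemma C.3.** *The set $P$ can be chosen so that every $\xi\in\Gamma$ is served by a point of each color.*

*Proof.* The set served by a given point is relatively open in the cube. Indeed, (S2) is an open condition, and moving $\xi_k$ slightly away from $\pm1$ turns (S1) into (S2). This set is unchanged when points of higher level are added.

Let $\Sigma_f$ be the union of the faces of the cube of dimension at most $f$. We arrange inductively that the levels up to $f$ serve $\Gamma\cap\Sigma_f$ in all colors. For $f=0$ this set is empty.

Suppose the levels below $f$ have been chosen. The points of $\Gamma\cap\Sigma_f$ not yet served in all colors form a compact set $X$ disjoint from $\Sigma_{f-1}$. Hence there is $\delta\in(0,\frac12)$ such that every $\xi\in X$ has $f$ *free* coordinates with $|\xi_k|\le1-\delta$, while its other coordinates are $\pm1$. Associate with $\xi$ the set $A_1\times\dots\times A_d$, where
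$$A_k=\begin{cases}\{0\}&\text{if }\xi_k=1,\\ \{1\}&\text{if }\xi_k=-1,\\ (0,\delta)&\text{if }0\le\xi_k<1,\\ (1-\delta,1)&\text{if }-1<\xi_k<0.\end{cases}$$
Only finitely many product sets occur. In each of them, add $d+1$ points of level $f$ in every color. Choose them so that the number $1$ and all coordinates in $(0,1)$, of both old and new points, are linearly independent over $\mathbb Q$.

Fix $\xi\in X$ and a color, and consider the $d+1$ corresponding points $a$. They satisfy (S1) in the non-free coordinates, and $0<\xi_k+a_k<1$ in the free ones. For a free coordinate $k$, an equation $\xi_k=b_k-a_k$ with $b\ne a$ holds for at most one of these points. Indeed, if $b_k-a_k=b'_k-a'_k$, then comparing coefficients of $a_k$ gives $a'=a$. So at most $d$ of the points fail, and one of them serves $\xi$. ∎

In the next lemma and in the completion of (a), constants depend only on $d$ and $m$.

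**Lemma C.4.** *For $K\ge K_0$ there are a row $h\in\mathcal P_K^{1\times m}$ with $\sum_j\|h_j\|\le C$ and a linear map $Z\mapsto(E,F)$ from $\mathcal H_K$ to $\mathcal P_K^{2^{d-1}m\times m}\times\mathcal P_K^{1\times m}$ such that*
$$\|E\|+\|F\|\le C\|Z\|,\qquad\|\mathcal L_{D_0}E+\mathcal L_hF-Z\|\le\tfrac14\|Z\| .$$

*Proof.* Put $\hat b=\lfloor Kb\rfloor$ coordinatewise. For each color $s$, cover $[-1,1]^d$ by finitely many open boxes $B$ of two kinds. A box of the first kind meets no coordinate hyperplane. A box of the second kind is centered at some $\xi\in\Gamma$ and comes with a point $a=a(s,B)$ of color $s$ that serves $\xi$.

Let $N_B=\{j\in\{-K,\dots,K\}^d:j/K\in B\}$. We take the boxes of the second kind so small that, for all large $K$:

1. $N_B+\hat a\subset\{0,\dots,K\}^d$;
2. $N_B+\hat a-\hat b$ lies in one closed orthant whenever $b\ne a$ and $\operatorname{lev}(b)\le\operatorname{lev}(a)$.

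To see that this is possible, consider one coordinate. Under (S2), both properties follow from strict inequalities. Under (S1) with $\xi_k=1$, the number $j_k+\hat a_k=j_k$ is at most $K$, and $j_k/K$ is close to $1$. Thus $j_k-\hat b_k$ is nonpositive if $b_k=1$ and positive otherwise. The case $\xi_k=-1$ is symmetric.

For each $s$, choose a smooth partition of unity $\chi_{s,B}$ on the cube subordinate to its cover. With $e_s$ the standard basis vectors, define the rows
$$W_{s,B}=\tfrac12\sum_j\chi_{s,B}(j/K)\,e_s^TZ_jz^j .$$
Then $Z/2=\sum_{s,B}e_sW_{s,B}$, and $\|W_{s,B}\|\le C\|Z\|$ by (B1). For $\tau\in(0,1)$ put
$$h=\sum_{b\in P}\tau^{\operatorname{lev}(b)}z^{\hat b}e_{\operatorname{col}(b)}^T,\qquad F=\sum_{s,B}\tau^{-\operatorname{lev}(a)}z^{\hat a}W_{s,B},$$
where the second sum runs over boxes of the second kind. Property 1 gives $F\in\mathcal P_K^{1\times m}$, and
$$h^*F=\sum_{s,B}\sum_{b\in P}\tau^{\operatorname{lev}(b)-\operatorname{lev}(a)}z^{\hat a-\hat b}e_{\operatorname{col}(b)}W_{s,B}.$$

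The terms with $b=a$ are exactly the pieces of $Z/2$ of the second kind. The terms with $\operatorname{lev}(b)>\operatorname{lev}(a)$ have total norm at most $C\tau\|Z\|$, with $C$ independent of $\tau$. Fix $\tau$ so that this is at most $\|Z\|/8$. All remaining terms are one-sided by property 2, and so are the pieces of the first kind.

Hence $Z/2-h^*F$ is a sum of boundedly many one-sided terms of norm at most $C\|Z\|$, plus an error of norm at most $\|Z\|/8$. Apply Lemma C.2 to the one-sided terms, and let $E$ be the sum of the results. ∎

To finish (a), put $S=R_0(h^*h)$. The second bound on $R_0$ gives $\|S\|\le C$, uniformly in $K$. For $0<t<1$ let
$$D_t=\begin{pmatrix}D_0-t^2S\\ th\end{pmatrix},\qquad RZ=\begin{pmatrix}E\\ F/t\end{pmatrix}.$$
Then
$$D_t^*D_t=I+t^4S^*S,\qquad \|RZ\|\le\frac Ct\|Z\|,\qquad\|\mathcal L_{D_t}RZ-Z\|\le\Big(\frac14+Ct^2\Big)\|Z\| .$$
For small $t$, Lemma C.1 factors $I+Y$ whenever $\|Y\|+t^4\|S\|^2\le t^2/(16C^2)$. Fixing a sufficiently small $t$ proves (a).

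For (b), construct the scalar filter $h$ with a single color and use the block $hI_m$ in its place. The pieces $W_B=\frac12\sum_j\chi_B(j/K)Z_jz^j$ are now $m\times m$ matrices. Every estimate above holds unchanged, with constants that depend only on $d$. ∎

### Proof of Corollary 2.3

The convolution of $J_\ell$ with $\operatorname{sign}(\sin\theta)$ is odd and invariant under $\theta\mapsto\pi-\theta$. It therefore equals $q(\sin\theta)$ for an odd polynomial $q$ of degree less than $2\ell$. By (B3) and Chebyshev's inequality, $0\le1-|q(y)|\le C/(\ell y)^2$ for $0<|y|\le1$. Define a polynomial $\varphi$ by $\varphi(y^2)=yq(y)$. Then $\deg\varphi\le\ell$, and $0\le x-\varphi(x)^2\le C/\ell^2$ on $[0,1]$.

Put $A=\varphi(Q-\varepsilon I)\in\mathcal H_{\ell K}$. Then $Q-A^2=\varepsilon(I+Y)$ with $Y\in\mathcal H_{2\ell K}$ and $\|Y\|\le C/(\varepsilon\ell^2)$. For $\ell=\lceil C(d)/\sqrt\varepsilon\,\rceil$, Theorem 2.1(b) factors $Q-A^2$. Appending the $m$ rows $(z_1\cdots z_d)^{\ell K}A$ gives $D$. ∎

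### Proof of Theorem 3.1

Constants now depend only on $d$ and $n$, and in (b) also on $B$. The first lemma borrows the idle channels. Its formula is a Newton–Schulz step, in the form known from amplitude amplification [14].

**Lemma C.5.** *Let $v$ be a real map from $\mathbb T^d$ to the unit sphere of $\mathbb C^2$, and let $w\in\mathcal T_L^{2\times1}$ satisfy $\|v-w\|\le\delta\le c$. Then there is $g\in\mathcal T_{4L}^{n\times1}$ with $g^*g=1$ and $\|g-\binom v0\|\le C\delta$.*

*Proof.* Put $s=w^*w\in\mathcal H_{2L}$, so that $\|1-s\|\le3\delta$. Since $1-\frac s4=\frac34(1+\frac{1-s}3)$, Theorem 2.1(a) gives a column $D$ of degree $2L$, with $2^{d-1}+1\le n-2$ entries, such that $D^*D=1-s/4$. Let
$$g=\begin{pmatrix}\frac12(3-s)w\\ (1-s)D\\ 0\end{pmatrix}.$$
Then $4g^*g=s(3-s)^2+(1-s)^2(4-s)=4$. The estimate follows from $\|1-s\|\le3\delta$. ∎

The next lemma is the usual cell-by-cell argument of quantitative topology [15], carried out symmetrically. For even $N\ge4$, divide $\mathbb T^d\times[0,1]$ into $N^d$ cubes, with vertices above the $N$-th roots of unity. Rescale each cube to unit side.

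**Lemma C.6.** *Let $F$ be a continuous map into $\mathcal V$, defined on a subcomplex invariant under $(z,t)\mapsto(\bar z,t)$. Suppose that $F(\bar z,t)=\overline{F(z,t)}$ and that $F$ is $M$-Lipschitz on each cell. Then $F$ extends to $\mathbb T^d\times[0,1]$ with the same symmetry, and the extension is $C(M,d,n)$-Lipschitz on each cell.*

*Proof.* We extend by induction on the dimension of the cells. The only cells mapped to themselves are the vertices and vertical edges above $\{\pm1\}^d$. There we use real points of $\mathcal V$ and real paths of bounded length, which exist by (B5).

The other cells come in conjugate pairs, and it suffices to treat one cell of each pair. Values at new vertices are arbitrary. The boundary of a higher cell is a sphere of dimension at most $d$, so a Lipschitz extension exists by (B5).

It remains to see that the Lipschitz constant is uniform. By Arzelà–Ascoli, the boundary maps with a given Lipschitz bound are covered by finitely many small balls in the supremum norm. Fix an extension for each center. Any other map in a ball is joined to the center, on a collar of the boundary, by applying $\pi$ to the straight-line homotopy. ∎

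For a unit vector $v$, write $\operatorname{Ref}(v)=I-2vv^*$.

**Lemma C.7.** *There are $\rho>0$ and real orthonormal pairs $(x_\nu,y_\nu)$, for $1\le\nu\le n^2-1$, such that all $X,X'\in\mathcal V$ with $\|X-X'\|<2\rho$ satisfy*
$$X'=\Big(\prod_\nu\operatorname{Ref}(v_\nu)\operatorname{Ref}(x_\nu)\Big)X .$$
*Here $v_\nu=v_\nu(X,X')$ is a unit vector in $\operatorname{span}_{\mathbb C}\{x_\nu,y_\nu\}$. It depends real analytically on $(X,X')$, and this dependence commutes with conjugation.*

*Proof.* For a real orthonormal pair $(x,y)$ and $\omega\in\{1,i\}$, put $v(t)=x\cos t+\omega y\sin t$. The derivative of $\operatorname{Ref}(v(t))\operatorname{Ref}(x)$ at $t=0$ is $2(\omega yx^T-\bar\omega xy^T)$. These matrices span $\mathfrak{su}(n)$, so we can choose a basis among them. The corresponding product is an analytic chart of $SU(n)$ near $I$. Since $\overline{v(t)}=v(\omega^2t)$, conjugating a matrix in this chart conjugates all its vectors $v_\nu$.

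For $X\in\mathcal V$, let $\mathfrak m_X$ be the orthogonal complement of $\{A:AX=0\}$ in $\mathfrak{su}(n)$. By transitivity and the inverse function theorem, the map $(X,A)\mapsto(X,e^AX)$, for small $A\in\mathfrak m_X$, is an analytic diffeomorphism onto a neighborhood of the diagonal. It commutes with conjugation. Expressing $e^A$ in the chart above proves the lemma. ∎

We now prove (b). By Cauchy's estimate, $U$ is $C\Lambda$-Lipschitz. Apply Lemma C.6, with $N$ comparable to $\Lambda$, to the map equal to a real constant $U_0$ at $t=0$ and to $U$ at $t=1$. The extension $F$ is $C\Lambda$-Lipschitz in $z$ and $C$-Lipschitz in $t$.

Take a large constant integer $T$. For $0<q<T$, use (B3) to approximate $F(\cdot,q/T)$ closely by a polynomial $P_q$ of degree at most $C\Lambda$ with real coefficients. Put $U_q=\pi(P_q)$ and $U_T=U$. We can thereby ensure that $\|U_q-U_{q-1}\|\le\rho$ for all $q$.

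By Lemma C.7, $U$ is obtained from $U_0$ by boundedly many reflections. Each is either constant and real, or of the form $\operatorname{Ref}(v)$ with the real map $v=v_\nu(U_{q-1},U_q)$.

Each such $v$ extends holomorphically and boundedly to a strip of width $c/\Lambda$. Indeed, the real and imaginary parts of the entries of $U$ and $P_q$ extend to such a strip. By Cauchy's estimate and (B2), they differ there from their values at $\operatorname{Re}\theta$ by at most $C\Lambda\|\operatorname{Im}\theta\|_\infty$. The fixed real analytic map $v_\nu(\pi(\cdot),\pi(\cdot))$ extends holomorphically to a fixed complex neighborhood of the compact set $\{(X,X')\in\mathcal V^2:\|X-X'\|\le\rho\}$. For small $c$, the composition is therefore defined and bounded.

By (B4), the two coordinates of $v$ are within $\delta=Ce^{-cL/\Lambda}$ of polynomials of degree $L$. Apply Lemma C.5 in a real orthonormal basis that begins with $x_\nu,y_\nu$. It gives an exactly unitary polynomial $\operatorname{Ref}(g)$ of degree at most $8L$ within $C\delta$ of $\operatorname{Ref}(v)$. Substituting these polynomials into the product gives a Parseval layer of degree at most $CL$ within $C\delta$ of $U$. If $\delta$ is too large for Lemma C.5, a constant isometry already satisfies this bound. Rescaling $L$ proves (b).

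For (a), choose a polynomial $P$ with real coefficients such that $U'=\pi(P)$ is within $\rho$ of $U$. Construct the chain above for $U'$ and append $U$ to it. All the maps $v$ are then of class $C^\alpha$, and the same argument applies with $\delta=O(L^{-\alpha})$. ∎

### Proof of Theorem 3.2

*(a)* Consider the entire matrix function
$$M(\theta)=\begin{pmatrix}0&H(e^{i\theta})\\ H(e^{-i\theta})^T&0\end{pmatrix}.$$
For real $\theta$ it is Hermitian. Its nonzero eigenvalues are $\pm\sigma_s(H(e^{i\theta}))$, and they have modulus at least $1/\kappa$. By (B2), $\|M(\theta)-M(\operatorname{Re}\theta)\|\le1/(8\kappa)$ on a strip of width $c/(K\kappa)$. On this strip, the spectral projection of $M(\theta)$ for the half-plane $\operatorname{Re}\lambda>1/(2\kappa)$ is therefore holomorphic.

To bound it, integrate the resolvent over the boundary of the union of the discs of radius $1/(4\kappa)$ around the $m$ positive eigenvalues of $M(\operatorname{Re}\theta)$. The resolvent has norm at most $8\kappa$ there, so the projection has norm at most $2m$. For real $\theta$, its upper right block is $\frac12H(H^*H)^{-1/2}$. Theorem 3.1(b) now applies with $\Lambda=CK\kappa$ and $B=4m$.

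*(b)* We integrate with respect to normalized measure on $\mathbb T^d$. Since $\|H\|=1$,
$$\int\operatorname{tr}(I-H^*H)=2m\,r(H).$$
By (B2), there is an even $N\le CK$ such that $H$ varies by at most $\frac14$ on each cube of the grid on $\mathbb T^d$. Call a cube *good* if $\sigma_m(H(z))\ge\frac14$ throughout it. On every other cube $\sigma_m(H(z))\le\frac12$, so the other cubes have total measure at most $Cr(H)$.

On the good cubes, let $V$ be the polar factor of $H$. It is $C$-Lipschitz on each rescaled cube, and pointwise
$$\|V-H\|_F^2=\sum_s(1-\sigma_s)^2\le\operatorname{tr}(I-H^*H).$$
Lemma C.6, applied in the slice $t=1$, extends $V$ to a real $CK$-Lipschitz map $\mathbb T^d\to\mathcal V$. This extension satisfies $\int\|V-H\|_F^2\le Cr(H)$.

Put $P=H+J_\ell*(V-H)$, where $\ell$ is a large constant multiple of $K$. By (B3), $P$ is uniformly close to $V$, so $U=\pi(P)$ is defined. Since $\pi$ is Lipschitz near $\mathcal V$ and convolution with $J_\ell$ is a contraction on $L^2$,
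$$\int\|U-V\|_F^2\le C\int\|P-V\|_F^2\le Cr(H).$$
As in the preceding proof, $U$ extends boundedly to a strip of width $c/K$. Because $r(H)\le\frac12$, Theorem 3.1(b) gives a Parseval layer $G$ of degree at most $CK\log(1/r(H))$ with $\|G-U\|\le\sqrt{r(H)}$. The triangle inequality and Parseval's identity yield $\|G-H\|_F^2\le Cr(H)$. ∎
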